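\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Finite-Sample Credibility Guarantees for Bayesian Distributionally Robust Control That Are Optimal up to $O(1/N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

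\begin{abstract}
In stochastic optimal control, the noise distribution is often known only through $N$ observations. For their Bayesian distributionally robust model, Ma, Chen, Xu and Zhou proved that the robust value bounds the true cost of the robust policy with posterior probability at least $1-\alpha+o(1)$. Their noise takes a finite number $J$ of values, and their bound can exceed the best possible one by order $\sqrt{J\log J/N}$. We determine the best possible bound at a given initial state up to $O(1/N)$, for every Dirichlet process prior. It is the largest value of the ordinary control problem over a truncated $\chi^2$ ball of radius $z_{1-\alpha}/\sqrt n$, where $n\ge N$ is the posterior mass. After an explicit correction of order $H^3\log(4/\alpha)/n$, with $H$ the effective horizon, this number bounds the cost of a randomized stationary policy with posterior probability at least $1-\alpha$, for every data set. No policy, even one that keeps learning, has a bound smaller by more than twice the correction. The constants do not depend on the size of the noise, state or action space, and costs may be unbounded. The order $H^3/n$ of the correction is sharp, whereas a robust Bellman equation can lose order $N^{-1/2}$ whatever its ambiguity set.
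\end{abstract}

\section{Introduction}

Stochastic optimal control (SOC) concerns a system $s_{t+1}=g(s_t,a_t,\xi_t)$ with states $s_t\in\cS$, actions $a_t\in\cA$ and i.i.d.\ noise $\xi_t\in\Xi$. When the noise has distribution $Q$, the cost of a policy $\pi$ started at $s_1=s$ and the optimal cost are
\begin{equation}\label{eq:soc}
V_Q^\pi(s)=\E_Q^\pi\Big[\sum_{t\ge1}\gamma^{t-1}\cC(s_t,a_t,\xi_t)\Big],\qquad V_Q^*(s)=\inf_\pi V_Q^\pi(s),
\end{equation}
where $\gamma\in[0,1)$. In applications the true distribution $P^c$ must be inferred from $N$ observations. One then wants a policy together with a reliable upper bound on its true cost.

Distributionally robust optimal control (DROC) \cite{WKR,Yang} chooses an ambiguity set $\cP$ and solves
\begin{equation}\label{eq:droc}
V^{\cP}(s)=\inf_{a\in\cA}\sup_{Q\in\cP}\E_Q\big[\cC(s,a,\xi)+\gamma V^{\cP}(g(s,a,\xi))\big].
\end{equation}
Episodic Bayesian control \cite{SZLW} represents $P^c$ by a random distribution $P$ whose posterior $\mu_N$ is updated as data arrive. Ma, Chen, Xu and Zhou \cite{MCXZ} combine the two. They take $|\Xi|=J<\infty$, a Dirichlet prior, and for $\cP$ a box of normal-approximation intervals, each at level $\alpha/J$. Their guarantee \cite[Theorem~4]{MCXZ} is that the optimal policy $\pi$ of \eqref{eq:droc} satisfies
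\begin{equation}\label{eq:source}
\PP_{\mu_N}\big(V_P^{\pi}(s)\le V^{\cP}(s)\text{ for all }s\big)\ge1-\alpha+o(1).
\end{equation}
Exact Beta intervals would remove the $o(1)$ term. The harder issue is the size of the bound. The box is built to contain $P$, and the resulting margin can be of order $\sqrt{J\log J/N}$ (Remark~\ref{rem:box}).

Call $v$ a \emph{credible bound} for $\pi$ at $s$ if $\PP_{\mu_N}(V^\pi_P(s)\le v)\ge1-\alpha$. The least such $v$ is the posterior quantile $\VaR_{1-\alpha}(V^\pi_P(s))$. The benchmark for any guarantee of the form \eqref{eq:source} is therefore
\begin{equation}\label{eq:best}
v_N^*(s)=\inf_\pi\VaR_{1-\alpha}\big(V_P^\pi(s)\big).
\end{equation}
This is the percentile criterion of Delage and Mannor \cite{DM}. They showed that it is NP-hard in general, and gave an $O(N^{-1/2})$ approximation for finite Markov decision processes with Dirichlet priors. It has no Bellman equation \cite{BGPJD}. For finite state spaces, Petrik and Russel \cite{PR} used ambiguity sets smaller than credible regions. Lobo et al.\ \cite{LCZP} used a quantile Bellman operator, with an asymptotic loss of at most order $\sqrt{\log(|\cS|/\alpha)/N}$. Song, Wang and Zhou \cite{SWZ} recently gave a related finite-sample bound, whose quantile level also depends on $|\cS|$. None of these results identifies the $N^{-1/2}$ term of \eqref{eq:best}.

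More is known for one-stage problems. Gupta \cite{Gupta} identified the ellipsoid of normal-quantile radius as the asymptotically optimal Bayesian ambiguity set for concave constraints. Wu, Zhu and Zhou \cite{WZZ} found the asymptotic form of posterior quantile objectives in parametric models. Divergence balls also give asymptotic frequentist confidence bounds for optimal values \cite{LZ,DGN} and for the value of a fixed policy \cite{Dai}. Our ambiguity set comes from this line of work. For Dirichlet posteriors, normal approximation has been studied for linear functionals \cite{BMNTV,RV} and, recently, by Stein's method \cite{Rosa}. A policy value, however, is neither linear nor concave in $P$, and \eqref{eq:best} requires an estimate that is uniform over all policies.

We therefore ask: (a) can $v_N^*$ be determined beyond order $N^{-1/2}$, at finite $N$ and without dependence on $J$ or $\cS$; (b) which policies attain it; and (c) can a better choice of $\cP$ in \eqref{eq:droc} do the same? Our contributions are as follows.

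\begin{itemize}
\item \textbf{Modeling framework.} We allow any Dirichlet process prior, so $\Xi$ may be infinite. Let $n\ge N$ be the total mass of the posterior parameter. We take a truncated $\chi^2$ ball $\cP_N$ of radius $z_{1-\alpha}/\sqrt n$ and move the worst case outside the Bellman equation:
\[
\hat V_N(s)=\sup_{Q\in\cP_N}V_Q^*(s).
\]

\item \textbf{Theoretical analysis.} For costs bounded by one, put $H=1/(1-\gamma)$ and $\varepsilon_N=500H^3\log(4/\alpha)/n$. Our main result (Theorem~\ref{thm:main}) gives, for every data set, a randomized stationary policy $\hat\pi$ with
\[
\PP_{\mu_N}\big(V_P^{\hat\pi}(s)\le\hat V_N(s)+\varepsilon_N\big)\ge1-\alpha,
\qquad\text{and it shows that}\qquad v_N^*(s)\ge\hat V_N(s)-\varepsilon_N .
\]
It also covers the unbounded costs of \cite{MCXZ}. The key step is an expansion of posterior quantiles that is uniform over policies and needs no lower bound on a variance (Theorem~\ref{thm:quantile}). The order $H^3/n$ is sharp (Proposition~\ref{prop:sharp}), and the answer to (c) is negative (Proposition~\ref{prop:stage}).

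Unlike \eqref{eq:source}, Theorem~\ref{thm:main} concerns one initial state at a time. For Lipschitz systems on a compact state space we also obtain a bound for all states at once that is free of $J$ (Corollary~\ref{cor:all}). Without a restriction on the state space this is impossible (Remark~\ref{rem:all}).

\item \textbf{Solution method.} A policy and a credible bound of the same accuracy are obtained from $\lceil n/(H^2\log(4/\alpha))\rceil$ ordinary SOC problems (Proposition~\ref{prop:alg}).
\end{itemize}

Section~2 sets up the model and Section~3 proves the guarantee. Section~4 contains the lower bounds, Section~5 the algorithm, and Section~6 some limitations.

We write $\nu h=\int h\,d\nu$ for a signed measure $\nu$, and $\|\nu\|_1$ for its total mass $|\nu|(\Xi)$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm and $\VaR_{1-\alpha}(Y)=\min\{v:\PP(Y\le v)\ge1-\alpha\}$. The standard normal distribution function is $\Phi$, and $z_\beta=\Phi^{-1}(\beta)$.

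\section{Episodic Bayesian Model}

Let $\cS\subseteq\R^m$ be closed and $\Xi\subseteq\R^d$ be Borel. We keep the regularity and growth conditions of \cite[Assumption~2]{MCXZ} throughout.

\begin{assumption}\label{ass}
The action set $\cA$ is a compact subset of a Euclidean space. The maps $\cC$ and $g$ are Borel, and continuous in $(s,a)$ for each $\xi$. There are a continuous $w:\cS\to[1,\infty)$ and constants $\bar\cC_w>0$, $\kappa_w\ge0$ such that, for all $(s,a,\xi)$,
\[
|\cC(s,a,\xi)|\le\bar\cC_w w(s),\qquad w(g(s,a,\xi))\le\kappa_w w(s),\qquad\gamma_w:=\gamma\kappa_w<1 .
\]
\end{assumption}

Put $H=1/(1-\gamma_w)$ and $B(s)=\bar\cC_ww(s)$. If $|\cC|\le1$, we may take $B\equiv1$ and $H=1/(1-\gamma)$.

A \emph{policy} is a sequence of Borel rules $a_t=\pi_t(s,\omega,\xi_1,\dots,\xi_{t-1})$, where $s$ is the initial state and $\omega$ is an independent uniform random variable. The expectation in \eqref{eq:soc} includes $\omega$. This class contains randomized stationary policies and policies that update the posterior while they run, and it is closed under finite mixtures. The data are fixed, and policies may depend on them.

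For each $Q$, the ordinary Bellman operator is a contraction on the continuous functions $V$ with $\sup|V|/w<\infty$; it preserves continuity by dominated convergence. By standard dynamic programming \cite{HL}, its fixed point is $V_Q^*$, we have $|V_Q^*|\le HB$, and some deterministic stationary policy is optimal for $Q$ from every state.

\subsection{Bayesian ambiguity sets}

The prior is a Dirichlet process whose parameter is a finite nonzero measure $\tau_0$ on $\Xi$. Given observations $\hat\xi_1,\dots,\hat\xi_N$, the posterior $\mu_N$ is the Dirichlet process with parameter $\tau_N=\tau_0+\sum_i\delta_{\hat\xi_i}$ \cite{Fer}. For finite $\Xi$ this is the posterior of \cite{MCXZ}, without their condition that all prior parameters exceed one. Fix $\alpha\in(0,1/2)$ and write
\[
n=\tau_N(\Xi),\quad\bar P=\frac{\tau_N}n,\quad L=\log\frac4\alpha,\quad r=\frac{z_{1-\alpha}}{\sqrt n},\quad\eta=\frac{H^3L}n .
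\]
Then $L>2$. The Gaussian tail bound gives $r^2\le2L/n$, so $H^3r^2\le2\eta$. Our ambiguity set is
\begin{equation}\label{eq:set}
\cP_N=\big\{Q=(1+u)\bar P:\ \bar Pu=0,\ \bar Pu^2\le r^2,\ |u|\le\tfrac12\big\}.
\end{equation}
Identifying $Q$ with $u$ makes $\cP_N$ a closed convex subset of $L^2(\bar P)$. The $L^2(\bar P)$ distance dominates $\|Q-Q'\|_1$. The next lemma is the familiar variance expansion for $\chi^2$ balls (cf.\ \cite{DGN}).

\begin{lemma}\label{lem:support}
Let $h$ be Borel with $|h|\le\bar h$, and let $\sigma^2=\Var_{\bar P}h$. Then
\[
r\sigma-\bar hr^2\le\sup_{Q\in\cP_N}(Q-\bar P)h\le r\sigma .
\]
\end{lemma}

\begin{proof}
The upper bound is the Cauchy--Schwarz inequality. For the lower bound we may assume $\sigma>0$. The function $u=\min\{r/\sigma,1/(4\bar h)\}(h-\bar Ph)$ is feasible and gives the value $\min\{r\sigma,\sigma^2/(4\bar h)\}\ge r\sigma-\bar hr^2$.
\end{proof}

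\subsection{Robust value and smoothness of policy values}

Define
\begin{equation}\label{eq:value}
\hat V_N(s)=\sup_{Q\in\cP_N}V^*_Q(s),\qquad
\varepsilon_N(s)=500B(s)\eta=\frac{500\,\bar\cC_ww(s)\log(4/\alpha)}{(1-\gamma_w)^3\,(N+\tau_0(\Xi))}.
\end{equation}
Fix $s$ and put $F^\pi(Q)=V_Q^\pi(s)/B(s)$ and $F^*=\inf_\pi F^\pi$. Since $w(s_t)\le\kappa_w^{t-1}w(s)$, averaging over $\omega$ shows that $F=F^\pi$ has the form
\begin{equation}\label{eq:series}
F(Q)=\sum_{t\ge1}\int c_t\,dQ^{\otimes t},\qquad c_t:\Xi^t\to\R\text{ Borel},\quad|c_t|\le\gamma_w^{t-1}.
\end{equation}
We define $D^jF(Q)(x_1,\dots,x_j)$ as follows. Insert $x_1,\dots,x_j$ into $j$ distinct arguments of $c_t$, integrate the other arguments against $Q$, and sum over all ordered choices of the $j$ arguments and over $t$. Thus $D^0F=F$, and we write $DF=D^1F$.

\begin{lemma}\label{lem:smooth}
Let $F$ have the form \eqref{eq:series}. Then $|D^jF|\le j!H^{j+1}$. For distributions $Q$ and $Q'=Q+\nu$, and $x\in\Xi$,
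\begin{align}
|F(Q')-F(Q)-\nu DF(Q)|&\le H^3\|\nu\|_1^2,\label{eq:t1}\\
|DF(Q')(x)-DF(Q)(x)|&\le2H^3\|\nu\|_1,\label{eq:t2}\\
|DF(Q')(x)-DF(Q)(x)-\nu D^2F(Q)(x,\cdot)|&\le3H^4\|\nu\|_1^2.\label{eq:t3}
\end{align}
\end{lemma}

\begin{proof}
Clearly $|F|\le H$. For $j\ge1$ we have $\sum_tt(t-1)\cdots(t-j+1)\gamma_w^{t-1}=j!\gamma_w^{j-1}H^{j+1}$. This gives the first claim and the uniform convergence of all the series. Termwise differentiation shows that, on $[0,1]$, the derivative of $\theta\mapsto D^jF(Q+\theta\nu)$ is $D^{j+1}F(Q+\theta\nu)$ integrated against $\nu$ in its last argument. Now apply Taylor's formula.
\end{proof}

\begin{remark}
The lemma gives $|V_Q^*(s)-V^*_{Q'}(s)|\le B(s)H^2\|Q-Q'\|_1$. Hence $0\le\hat V_N-V^*_{\bar P}\le BH^2r$. For finite $\Xi$ we have $\|\bar P-P^c\|_1\to0$ almost surely, so $\hat V_N\to V^*_{P^c}$ in the weighted supremum norm, as in \cite[Theorem~2]{MCXZ}.
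\end{remark}

\section{Credibility Analysis}

We first find the posterior quantile of the value of one policy, and then optimize over policies. Applying \eqref{eq:t1} directly to $P-\bar P$ would not suffice, because $\|P-\bar P\|_1$ can be of order one when $\Xi$ is large. We instead join $\bar P$ to $P$ by a P\'olya urn, whose steps are small.

\subsection{A Stein identity and moment bounds}

Let $P\sim\mu_N$ and, given $P$, let $X_1,X_2,\dots$ be i.i.d.\ with law $P$. Put
\[
P_k=\frac{\tau_N+\sum_{i\le k}\delta_{X_i}}{n+k},\qquad\nu_k=P_k-P_{k-1}=\frac{\delta_{X_k}-P_{k-1}}{n+k}.
\]
By \cite{BM}, the law of $X_k$ given $X_1,\dots,X_{k-1}$ is $P_{k-1}$, and $P$ is almost surely discrete. The strong law and Scheff\'e's lemma then give $\|P_k-P\|_1\to0$ almost surely. Note that $P_0=\bar P$, $\|\nu_k\|_1\le2/(n+k)$ and $\sum_{k\ge1}(n+k)^{-2}\le1/n$.

The following identity is a case of integration by parts for the Fleming--Viot operator; see \cite{GR} for the use of that operator in Stein's method.

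\begin{lemma}\label{lem:stein}
Let $F$ be a constant multiple of a functional of the form \eqref{eq:series}. For bounded Borel $h$ and $f\in C^1(\R)$,
\[
n\,\E\big[(Ph-\bar Ph)f(F(P))\big]=\E\big[f'(F(P))\Cov_P(h,DF(P))\big].
\]
In particular, for $\ell\ge2$,
\begin{equation}\label{eq:lin}
\|Ph-\bar Ph\|_\ell^2\le\frac\ell n\,\|\Var_Ph\|_{\ell/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G(Q)=\int c\,dQ^{\otimes t}$ with $c$ bounded. Then $\E[G(P)Ph]=\E[c(X_1,\dots,X_t)h(X_{t+1})]$. Conditioning on $X_1,\dots,X_t$ gives
\[
(n+t)\E[G(P)Ph]=n\bar Ph\,\E G(P)+\E\big[P(h\,DG(P))\big].
\]
Since $P(DG(P))=tG(P)$, this says that $n\E[(Ph-\bar Ph)G(P)]=\E\Cov_P(h,DG(P))$. A product of such monomials is again a monomial, and $D$ obeys the Leibniz rule. So the identity holds when $f$ is a polynomial and the series for $F$ is finite. The general case follows from the uniform convergence of the series for $F$ and $DF$, and from polynomial approximation of $f$ in $C^1$ on compact intervals.

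For \eqref{eq:lin}, take $F(Q)=Qh$ and $f(x)=|x-\bar Ph|^{\ell-2}(x-\bar Ph)$, and apply H\"older's inequality.
\end{proof}

We use two inequalities for martingale differences $Y_i$ and $\ell\ge2$. The first is \cite[Theorem~2.1]{Rio}:
\begin{equation}\label{eq:rio}
\Big\|\sum_iY_i\Big\|_\ell^2\le(\ell-1)\sum_i\|Y_i\|_\ell^2 .
\end{equation}
For the second, suppose that, given the past, $Y_i$ lies in an interval of deterministic length $2y_i$. Then
\begin{equation}\label{eq:azuma}
\Big\|\sum_iY_i\Big\|_\ell^2\le\ell\sum_iy_i^2 .
\end{equation}
Indeed, with $v=\sum_iy_i^2$, Hoeffding's lemma gives $\E e^{\lambda\sum Y_i}\le e^{\lambda^2v/2}$. Using $|x|^\ell\le(\ell/(e\lambda))^\ell e^{\lambda|x|}$ with $\lambda=\sqrt{\ell/v}$ bounds the $\ell$th moment by $2(\ell v/e)^{\ell/2}\le(\ell v)^{\ell/2}$.

\begin{lemma}\label{lem:mom}
Let $F$ have the form \eqref{eq:series}, let $p\ge2$ and suppose $n\ge100H^2p$. Put $b=H^3\sqrt{p/n}$ and
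\begin{gather*}
\varphi=DF(\bar P)-\bar P(DF(\bar P)),\qquad\sigma^2=\bar P\varphi^2,\\
R=F(P)-F(\bar P)-P\varphi,\qquad\Gamma=\Cov_P(\varphi,DF(P)).
\end{gather*}
Then
\[
\|R\|_p\le\frac{8pH^3}n,\qquad\|P\varphi\|_p\le\sqrt{\frac pn}\,(\sigma+2b),\qquad\|\Gamma-\sigma^2\|_p\le6\sigma b+14b^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the change in the derivative.} Let $\psi_k=DF(P_k)-DF(\bar P)$ and $\psi=DF(P)-DF(\bar P)$. By \eqref{eq:t2}, $|\psi_k-\psi_{k-1}|\le4H^3/n$, and $\psi_k\to\psi$ uniformly almost surely. For $i\ge2$, \eqref{eq:t3} gives
\[
\big|\psi_i(X_1)-\psi_{i-1}(X_1)-\nu_iD^2F(P_{i-1})(X_1,\cdot)\big|\le\frac{12H^4}{(n+i)^2}.
\]
The terms $\nu_iD^2F(P_{i-1})(X_1,\cdot)$, $i\ge2$, are martingale differences. Given the past, each lies in an interval of length $4H^3/(n+i)$. Summing, and using $|\psi_1|\le4H^3/n$ and \eqref{eq:azuma}, we get
\[
\|\psi_k(X_1)\|_\ell\le2H^3\sqrt{\ell/n}+16H^4/n\qquad(k\ge1,\ \ell\ge2).
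\]
The sequence $(X_i)$ is exchangeable and $P_k$ is symmetric in $X_1,\dots,X_k$. So $\psi_k(X_k)$ has the same law as $\psi_k(X_1)$. Also $20H^4/n\le b$, because $np\ge400H^2$. Taking $\ell=p$, and then $\ell=2p$ with $k\to\infty$, we obtain
\begin{equation}\label{eq:psi}
\|\psi_{k-1}(X_k)\|_p\le3b,\qquad\|\psi(X_1)\|_{2p}\le4b .
\end{equation}

\emph{Step 2: the remainder.} Applying \eqref{eq:t1} to each step of the urn gives
\[
\Big|F(P_k)-F(\bar P)-P_k\varphi-\sum_{i\le k}\nu_i\psi_{i-1}\Big|\le\frac{4H^3}n .
\]
The variable $(n+i)\nu_i\psi_{i-1}$ is $\psi_{i-1}(X_i)$ minus its conditional mean given the past. By \eqref{eq:psi}, its $L^p$ norm is at most $6b$. By \eqref{eq:rio}, the sum has norm at most $6b\sqrt{p/n}=6pH^3/n$. Letting $k\to\infty$ proves the bound on $R$.

\emph{Step 3: the variance terms.} Let $y=\|P\varphi^2-\sigma^2\|_p$. Since $|\varphi|\le2H^2$, we have $\Var_P(\varphi^2)\le4H^4P\varphi^2$. So \eqref{eq:lin} gives $y^2\le4b^2(\sigma^2+y)$, and therefore
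\[
y\le2\sigma b+4b^2,\qquad\|\Var_P\varphi\|_p\le\sigma^2+y\le(\sigma+2b)^2 .
\]
The bound on $\|P\varphi\|_p$ now follows from \eqref{eq:lin}. Since $\Var_P\varphi\le H^4$, \eqref{eq:lin} also gives $\|(P\varphi)^2\|_p\le2b^2$. Finally,
\[
\Gamma-\sigma^2=(P\varphi^2-\sigma^2)-(P\varphi)^2+\Cov_P(\varphi,\psi).
\]
By Jensen's inequality, $\E(P\psi^2)^p\le\E|\psi(X_1)|^{2p}$. By the Cauchy--Schwarz inequality and \eqref{eq:psi}, the last term thus has $L^p$ norm at most $4b(\sigma+2b)$. Adding the three bounds finishes the proof.
\end{proof}

\subsection{Posterior quantiles of a policy value}

A union bound over the linear term and the remainder would cost a factor $\log n$. The next lemma avoids this by passing from a Stein identity directly to a quantile. Its first step adapts the Gaussian interpolation behind the Wasserstein bounds of Ledoux, Nourdin and Peccati \cite{LNP}. Fang and Koike \cite{FK} derive tail estimates from such bounds.

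\begin{lemma}\label{lem:quantile}
Let $W,T,U$ be bounded random variables with $\E[(W-U)f(W)]=\E[Tf'(W)]$ for all $f\in C^1(\R)$. Put $p=L$ and $\Delta=\sqrt p\,\|T-1\|_p+\|U\|_p$. Then
\[
|\VaR_{1-\alpha}(W)-z_{1-\alpha}|\le25\Delta .
\]
\end{lemma}

\begin{proof}
Let $Z$ be standard normal and independent of $(W,T,U)$. For $\theta\in[0,\pi/2)$, the variable $W_\theta=W\sin\theta+Z\cos\theta$ has a positive continuous density. For $\beta\in(0,1)$, define $q_\theta(\beta)$ by requiring the event $E=\{W_\theta>q_\theta(\beta)\}$ to have probability $\beta$. Then $q_\theta$ is $C^1$ and decreasing. Put
\[
A_\theta(\beta)=\int_0^\beta q_\theta=\E[W_\theta\one_E]=\max_{\PP(E')=\beta}\E[W_\theta\one_{E'}].
\]
The function $I=A_0$ is $I(\beta)=\Phi'(z_{1-\beta})$. It is concave, $I(0+)=0$, and $q_0'=-1/I$. In particular $I(\beta)\ge\sqrt{2/\pi}\,\beta$ for $\beta\le1/2$. Let
\[
Y=\Phi'\Big(\frac{q_\theta(\beta)-W\sin\theta}{\cos\theta}\Big)=\E[Z\one_E\mid W,T,U].
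\]
The hypothesis, applied to $f(x)=\PP(x\sin\theta+Z\cos\theta>q_\theta(\beta))$, gives
\begin{equation}\label{eq:key}
\E[(W-U)\one_E]=\tan\theta\;\E[TY].
\end{equation}

\emph{Step 1: integrated quantiles.} The map $\theta\mapsto A_\theta(\beta)$ is Lipschitz. By the maximum formula and \eqref{eq:key}, its derivative, wherever it exists, equals
\[
\E[(W\cos\theta-Z\sin\theta)\one_E]=\cos\theta\,\E[U\one_E]+\sin\theta\,\E[(T-1)Z\one_E].
\]
We have $\|Z\|_p\le\sqrt p$, and $\beta^{-1/p}\le e$ for $\beta\ge\alpha/2$. H\"older's inequality and integration in $\theta$ yield
\begin{equation}\label{eq:cvar}
|A_\theta(\beta)-I(\beta)|\le e\beta\Delta\qquad(\alpha/2\le\beta<1).
\end{equation}
In the next two steps we show that
\begin{equation}\label{eq:goal}
|q_\theta(\alpha')-z_{1-\alpha'}|\le25\Delta\qquad\text{for all }\alpha'\in[\alpha,1/2).
\end{equation}

\emph{Step 2: the case $\Delta\ge1/20$.} By monotonicity,
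\[
\frac{A_\theta(2\alpha')-A_\theta(\alpha')}{\alpha'}\le q_\theta(\alpha')\le\frac{A_\theta(\alpha')}{\alpha'} .
\]
For $\theta=0$, both outer terms are within $\sqrt{2/\pi}$ of $z_{1-\alpha'}$. To see this, note that $|q_0(v\alpha')-q_0(\alpha')|=|\int_1^v\alpha'/I(x\alpha')\,dx|$ is nondecreasing in $\alpha'$, by concavity of $I$. At $\alpha'=1/2$, its averages over $v\in(0,1)$ and over $v\in(1,2)$ both equal $\sqrt{2/\pi}$. Hence, by \eqref{eq:cvar}, the left side of \eqref{eq:goal} is at most $0.8+3e\Delta\le25\Delta$.

\emph{Step 3: the case $\Delta<1/20$.} Put $T_\theta=T\sin^2\theta+\cos^2\theta$ and
\[
M(\beta)=\E[(W_\theta-U\sin\theta)\one_E],\qquad
t(\beta)=\frac{\E[T_\theta Y]}{\E Y}=\E[T_\theta\mid W_\theta=q_\theta(\beta)].
\]
By \eqref{eq:key}, $M(\beta)=\E[T_\theta Y]/\cos\theta$. The density of $W_\theta$ at $q_\theta(\beta)$ is $\E Y/\cos\theta$, so $-q_\theta'M=t$. For $\beta\in[\alpha'/2,\alpha']$, \eqref{eq:cvar} and H\"older's inequality give $|M-I|\le2e\beta\Delta$. Therefore
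\[
M(\beta)\ge\beta/2\ge\beta-\alpha'/2,\qquad|M/I-1|\le7\Delta .
\]
Integration by parts gives
\[
q_\theta(\alpha')=\frac2{\alpha'}\big[A_\theta(\alpha')-A_\theta(\alpha'/2)\big]-\frac2{\alpha'}\int_{\alpha'/2}^{\alpha'}\Big(\beta-\frac{\alpha'}2\Big)\frac{t(\beta)}{M(\beta)}\,d\beta .
\]
Subtract the same formula for $\theta=0$, in which $t/M$ becomes $1/I$. By \eqref{eq:cvar}, the first terms differ by at most $3e\Delta$. The integrands differ by at most $|t-M/I|\le|t-1|+7\Delta$. The average of $|t-1|$ over $[\alpha'/2,\alpha']$ is at most the conditional mean of $|T-1|$ on an event of probability $\alpha'/2$. This is at most $e\|T-1\|_p\le2\Delta$. The total is at most $18\Delta$, so \eqref{eq:goal} holds.

\emph{Step 4: the limit.} Let $\theta\uparrow\pi/2$. By \eqref{eq:goal} and the portmanteau theorem,
\[
\PP(W>z_{1-\alpha'}+25\Delta)\le\alpha'\le\PP(W\ge z_{1-\alpha'}-25\Delta).
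\]
Taking $\alpha'=\alpha$ gives the upper bound on $\VaR_{1-\alpha}(W)$. Letting $\alpha'\downarrow\alpha$ through values above $\alpha$ gives the lower bound.
\end{proof}

Let $\sigma_N^\pi(s)$ be the standard deviation of $B(s)DF^\pi(\bar P)(\xi)$ for $\xi\sim\bar P$. The next theorem shows that, for every policy, the posterior quantile is a worst case over $\cP_N$ up to $O(1/n)$.

\begin{theorem}[Uniform quantile expansion]\label{thm:quantile}
Under Assumption~\ref{ass}, for every data set, every policy $\pi$ and every $s\in\cS$,
\begin{align}
\big|\VaR_{1-\alpha}(V_P^\pi(s))-V^\pi_{\bar P}(s)-r\sigma_N^\pi(s)\big|&\le440B(s)\eta,\label{eq:exp1}\\
\Big|\VaR_{1-\alpha}(V_P^\pi(s))-\sup_{Q\in\cP_N}V_Q^\pi(s)\Big|&\le450B(s)\eta.\label{eq:exp2}
\end{align}
\end{theorem}

\begin{proof}
Use the notation of Lemma~\ref{lem:mom} with $F=F^\pi$ and $p=L$, so that $b\sqrt{p/n}=\eta$. Put $G=F(P)-F(\bar P)$. For \eqref{eq:exp1} we must show that $|\VaR_{1-\alpha}(G)-r\sigma|\le440\eta$.

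Suppose first that $n<100H^2L$. Then $H<100\eta$. So $|G|\le2H\le200\eta$ and $r\sigma\le rH^2\le\sqrt{2H\eta}\le15\eta$, which suffices.

Suppose next that $n\ge100H^2L$ and $\sigma<4b$. Lemma~\ref{lem:mom} gives $\|G\|_p\le6\eta+8\eta$. By Markov's inequality, $\PP(|G|>14e\eta)\le e^{-p}=\alpha/4$. Hence $|\VaR_{1-\alpha}(G)|\le14e\eta$. Also $r\sigma\le4\sqrt2\,\eta$, which again suffices.

In the remaining case, $n\ge100H^2L$ and $\sigma\ge4b$. Set
\[
W=\sqrt n\,G/\sigma,\qquad U=\sqrt n\,R/\sigma,\qquad T=\Gamma/\sigma^2 .
\]
Lemma~\ref{lem:stein} with $h=\varphi$ gives the hypothesis of Lemma~\ref{lem:quantile}. By Lemma~\ref{lem:mom},
\[
\frac{\sigma\Delta}{\sqrt n}\le\sqrt{\frac pn}\Big(6b+\frac{14b^2}\sigma\Big)+8\eta\le17.5\,\eta .
\]
Since $25\cdot17.5<440$, this proves \eqref{eq:exp1}.

Finally, \eqref{eq:t1} and Lemma~\ref{lem:support} give
\begin{equation}\label{eq:ball}
\Big|\sup_{Q\in\cP_N}F(Q)-F(\bar P)-r\sigma\Big|\le(H^3+H^2)r^2\le4\eta,
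\end{equation}
and \eqref{eq:exp2} follows.
\end{proof}

\subsection{The finite-sample guarantee and its optimality}

Theorem~\ref{thm:quantile} reduces \eqref{eq:best} to $\inf_\pi\sup_{Q\in\cP_N}V_Q^\pi(s)$. This robust problem is not rectangular, and such problems are hard in general \cite{WKR}. Here $\cP_N$ is small, so the infimum and supremum can be exchanged at a cost of order $r^2$. We use online gradient ascent \cite{Zin} against a nominal solver, as in \cite{BHKM}.

\begin{lemma}\label{lem:ogd}
Let $\cK\subseteq\cP_N$ be closed and convex, with diameter at most $\rho>0$ in $L^2(\bar P)$. Let $K\ge1$ and $Q_1\in\cK$. Given $Q_k=(1+u_k)\bar P$, let $\pi_k$ be optimal for $Q_k$ and put
\[
u_{k+1}=\operatorname{Proj}_{\cK}\big(u_k+\lambda DF^{\pi_k}(Q_k)\big),\qquad\lambda=\rho/(H^2\sqrt K).
\]
Then the uniform mixture $\pi$ of $\pi_1,\dots,\pi_K$ satisfies
\[
\sup_{Q\in\cK}F^\pi(Q)\le\frac1K\sum_{k=1}^KF^*(Q_k)+\frac{\rho H^2}{\sqrt K}+H^3\rho^2 .
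\]
\end{lemma}

\begin{proof}
Fix $Q=(1+u)\bar P\in\cK$. Projections are nonexpansive and $|DF^{\pi_k}|\le H^2$. So, with norms in $L^2(\bar P)$,
\[
2\lambda(Q-Q_k)DF^{\pi_k}(Q_k)\le\|u-u_k\|^2-\|u-u_{k+1}\|^2+\lambda^2H^4 .
\]
Thus the average over $k$ of $(Q-Q_k)DF^{\pi_k}(Q_k)$ is at most $\rho H^2/\sqrt K$. By \eqref{eq:t1},
\[
F^{\pi_k}(Q)\le F^*(Q_k)+(Q-Q_k)DF^{\pi_k}(Q_k)+H^3\rho^2 .
\]
Averaging over $k$ proves the claim.
\end{proof}

The classical way to turn a mixture into a stationary policy is to match occupation measures \cite{Alt}. This preserves the value under only one noise distribution. We apply it at a nearly least favorable distribution, where it nearly preserves the derivative too.

\begin{lemma}\label{lem:stat}
For each $s$ there is a randomized stationary policy $\hat\pi$ with
\[
\sup_{Q\in\cP_N}V_Q^{\hat\pi}(s)\le\hat V_N(s)+9B(s)\eta .
\]
\end{lemma}

\begin{proof}
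Rescale $\cC$ so that $B(s)=1$. Write $\hat v=\hat V_N(s)$ and $c=1+4H^3r^2$. For $\theta\in(0,1)$, choose $Q_0\in\cP_N$ with $F^*(Q_0)\ge\hat v-\theta^2$. Apply Lemma~\ref{lem:ogd} to $\cK=Q_0+\theta(\cP_N-Q_0)$, with $\rho=2\theta r$ and $K$ large. This gives a policy $\pi$ with $F^\pi\le\hat v+c\theta^2$ on $\cK$. In particular,
\begin{equation}\label{eq:subopt}
F^\pi(Q_0)-F^*(Q_0)\le(c+1)\theta^2 .
\end{equation}
For $Q\in\cP_N$, apply \eqref{eq:t1} between $Q_0$ and $Q_0+\theta(Q-Q_0)$, and use $F^\pi(Q_0)\ge\hat v-\theta^2$. After division by $\theta$ this yields
\begin{equation}\label{eq:foc}
(Q-Q_0)DF^\pi(Q_0)\le2c\theta .
\end{equation}

Let $\Lambda=\sum_t\gamma^{t-1}\operatorname{Law}(s_t,a_t)$ under $\pi$ and $Q_0$, and disintegrate it as $\bar\Lambda(ds')\hat\pi(da\mid s')$. Let $\mathsf T$ be the state transition kernel under $\hat\pi$ and $Q_0$. Then $\bar\Lambda=\delta_s+\gamma\bar\Lambda\mathsf T$. Iterating this equation shows that $\Lambda$ is also the occupation measure of $\hat\pi$. Hence $F^{\hat\pi}(Q_0)=F^\pi(Q_0)$.

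Let $\pi'$ be either $\pi$ or $\hat\pi$. Write $\E^{i,x}$ for expectation under $\pi'$ when $\xi_i=x$ and the other noise variables are i.i.d.\ with law $Q_0$. The law of $(s_i,a_i)$ under $\E^{i,x}$ does not depend on $x$. So the definition of $D$ gives
\begin{equation}\label{eq:grad}
DF^{\pi'}(Q_0)(x)=\sum_{i\ge1}\E^{i,x}\Big[\sum_{t\ge i}\gamma^{t-1}\cC(s_t,a_t,\xi_t)\Big]=\chi(x)+\sum_{i\ge1}G_i(x),
\end{equation}
where
\begin{align*}
\chi(x)&=\int\big[\cC(s',a,x)+\gamma V^*_{Q_0}(g(s',a,x))\big]\Lambda(ds',da),\\
G_i(x)&=\E^{i,x}\Big[\sum_{t>i}\gamma^{t-1}\cC(s_t,a_t,\xi_t)-\gamma^iV^*_{Q_0}(s_{i+1})\Big].
\end{align*}
The function $\chi$ is the same for both policies. Given $\omega,\xi_1,\dots,\xi_i$, the continuation of $\pi'$ is a policy started at $s_{i+1}$. Hence $0\le G_i\le2H\gamma_w^i$. Moreover, $Q_0G_i$ is the cost saved by switching from $\pi'$ to an optimal policy after stage $i$. By \eqref{eq:subopt}, it is at most $(c+1)\theta^2$. Therefore
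\[
Q_0\big|DF^{\hat\pi}(Q_0)-DF^\pi(Q_0)\big|\le2\zeta(\theta),\qquad\zeta(\theta):=\sum_{i\ge1}\min\{(c+1)\theta^2,2H\gamma_w^i\}.
\]

The constraint $|u|\le1/2$ implies $|Q-Q_0|\le2Q_0$ for $Q\in\cP_N$. Combining this with \eqref{eq:foc} and \eqref{eq:t1}, we get
\[
F^{\hat\pi}(Q)\le\hat v+c\theta^2+2c\theta+4\zeta(\theta)+4H^3r^2\qquad(Q\in\cP_N).
\]
We have $4H^3r^2\le8\eta$, and $\zeta(\theta)\to0$ as $\theta\to0$ by dominated convergence. A small enough $\theta$ proves the lemma.
\end{proof}

We can now prove the main result.

\begin{theorem}[Optimal finite-sample posterior credibility guarantee]\label{thm:main}
Suppose Assumption~\ref{ass} holds. Fix any Dirichlet process prior, any data set, $\alpha\in(0,1/2)$ and $s\in\cS$. Let $\hat V_N$ and $\varepsilon_N$ be given by \eqref{eq:value}.
\begin{itemize}
\item[(i)] There is a randomized stationary policy $\hat\pi$ such that
\[
\PP_{\mu_N}\big(V_P^{\hat\pi}(s)\le\hat V_N(s)+\varepsilon_N(s)\big)\ge1-\alpha .
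\]
\item[(ii)] If any policy $\pi$ and any number $v$ satisfy $\PP_{\mu_N}(V_P^\pi(s)\le v)\ge1-\alpha$, then
\[
v\ge\hat V_N(s)-\varepsilon_N(s).
\]
\end{itemize}
In particular, $|v_N^*(s)-\hat V_N(s)|\le\varepsilon_N(s)$ for all $s\in\cS$.
\end{theorem}

\begin{proof}
For the policy of Lemma~\ref{lem:stat}, \eqref{eq:exp2} gives $\VaR_{1-\alpha}(V^{\hat\pi}_P(s))\le\hat V_N(s)+459B(s)\eta$. This proves (i). In (ii), \eqref{eq:exp2} and $V_Q^\pi\ge V_Q^*$ give
\[
v\ge\VaR_{1-\alpha}(V_P^\pi(s))\ge\sup_{Q\in\cP_N}V_Q^\pi(s)-450B(s)\eta\ge\hat V_N(s)-\varepsilon_N(s).\qedhere
\]
\end{proof}

\begin{remark}[The credibility level is nearly attained]
Suppose that $\vartheta:=2\sqrt n\,\varepsilon_N(s)/\sigma_N^{\hat\pi}(s)\le\alpha/2$. Then the probability in (i) is less than $1-\alpha+\vartheta$. Indeed, $z_{1-\alpha+\vartheta}\ge z_{1-\alpha}+\sqrt{2\pi}\,\vartheta$ and $\log(4/(\alpha-\vartheta))\le4L/3$. So \eqref{eq:exp1} at level $\alpha-\vartheta$, together with \eqref{eq:ball}, gives $\VaR_{1-\alpha+\vartheta}(V_P^{\hat\pi}(s))>\hat V_N(s)+\varepsilon_N(s)$. If $\sigma_N^{\hat\pi}(s)$ stays away from zero, the probability is thus $1-\alpha+O(N^{-1/2})$.
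\end{remark}

\begin{remark}[Randomization is needed]
Take $\gamma=0$ and two actions with costs $\pm h(\xi)$, where $|h|\le1$ and $\bar Ph=0$. A fair coin has cost zero under every $P$. By \eqref{eq:exp1}, each deterministic action has quantile at least $r\sqrt{\bar Ph^2}-\varepsilon_N$.
\end{remark}

One may also keep the Bellman equation \eqref{eq:droc} and its deterministic stationary policy, and only replace the box of \cite{MCXZ} by $\cP_N$.

\begin{corollary}\label{cor:bellman}
Let $\pi$ be a Borel minimizer in \eqref{eq:droc} with $\cP=\cP_N$. Then, for every $s$,
\[
\PP_{\mu_N}\big(V_P^\pi(s)\le V^{\cP_N}(s)+\varepsilon_N(s)\big)\ge1-\alpha .
\]
\end{corollary}

\begin{proof}
Since $Q\le\frac32\bar P$ on $\cP_N$, the robust Bellman operator preserves continuity. It is a contraction in the weighted supremum norm, so $V^{\cP_N}$ and $\pi$ exist. For each $Q\in\cP_N$, the function $V^{\cP_N}$ dominates its image under the Bellman operator of $\pi$ and $Q$. Iterating, as in the proof of \cite[Theorem~4]{MCXZ}, gives $V^{\cP_N}\ge V_Q^\pi$. Now apply \eqref{eq:exp2}.
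\end{proof}

We next treat all initial states at once, under the Lipschitz conditions of \cite[Lemma~8]{MCXZ}.

\begin{corollary}\label{cor:all}
Let $\cS$ be compact. Let $\cC$ and $g$ be Lipschitz in $s$, uniformly in $(a,\xi)$, with constants $L_{\cC}$ and $L_g$, where $\gamma L_g<1$. Put $L_V=L_{\cC}/(1-\gamma L_g)$ and $M=(1+2n\operatorname{diam}\cS)^m$. Let $\hat V_N'$ and $\varepsilon_N'$ be given by \eqref{eq:value} with $\alpha/M$ in place of $\alpha$. Then some policy $\pi$ satisfies
\[
\PP_{\mu_N}\Big(V_P^\pi(s)\le\hat V'_N(s)+\max_{\cS}\varepsilon_N'+\frac{2L_V}n\ \text{ for all }s\in\cS\Big)\ge1-\alpha .
\]
For a fixed system and fixed $\alpha$, this bound exceeds $V^*_{\bar P}$ by $O(\sqrt{m\log n/n})$, with constants that do not involve $\Xi$.
\end{corollary}

\begin{proof}
A volume argument gives a $1/n$-net of $\cS$ with at most $M$ points. Apply Theorem~\ref{thm:main}(i) at each net point with level $\alpha/M$, and take a union bound. From an initial state $s$, let $\pi$ use the actions that the policy of a nearest net point would use under the same noise and the same $\omega$. At stage $t$ the two trajectories are within $L_g^{t-1}/n$ of each other. So the two costs differ by at most $L_V/n$ under every distribution. The same copying argument shows that each $V_Q^*$, and hence $\hat V'_N$, is $L_V$-Lipschitz. This proves the inequality. The last claim follows from $\hat V_N'-V^*_{\bar P}\le BH^2z_{1-\alpha/M}/\sqrt n$.
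\end{proof}

\begin{remark}\label{rem:all}
A bound for all states must depend on some dimension. Let $\Xi=\{1,\dots,J\}$, $\cS=[-1,1]^J$, $g\equiv0$ and $\cC(s,a,j)=s_j$. Then $\sup_s(V^*_P(s)-V^*_{\bar P}(s))=\|P-\bar P\|_1$. So any simultaneous bound exceeds $V^*_{\bar P}$ in supremum by at least $\VaR_{1-\alpha}(\|P-\bar P\|_1)$. For uniform $\bar P$ and large $n$, this is of order $\sqrt{J/n}$.
\end{remark}

\section{Sharpness Analysis}

The systems in this section have one action, finitely many states and costs bounded by one. Thus $B\equiv1$ and $H=1/(1-\gamma)$. We first show that the correction in Theorem~\ref{thm:main} has the right order in $n$ and $H$.

\begin{proposition}\label{prop:sharp}
Fix $\alpha\in(0,1/2)$ and $\gamma\in[1/2,1)$. There is a sequence of systems, initial states and Dirichlet posteriors, with $N\to\infty$, along which
\[
\liminf\ n\big(v_N^*(s)-\hat V_N(s)\big)\ge H^3/32 .
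\]
\end{proposition}

\begin{proof}
Let $\Xi=\{1,\dots,J\}$, take the uniform prior, and suppose each point has been observed once. Then all posterior parameters equal $2$, and $n=2J$. The state records the first $t_0=\lceil H\rceil$ noise values. The cost is $1$ at every stage $t>t_0$ if two recorded values coincide. All other costs are zero.

Put $k_0=\binom{t_0}2$ and $S(Q)=\sum_jQ(\{j\})^2$. Two different pairs both coincide with probability at most $S(Q)^{3/2}$. The Bonferroni inequalities therefore give
\[
k_0S(Q)-\binom{k_0}2S(Q)^{3/2}\le\frac{V^*_Q(s)}{\gamma^{t_0}H}\le k_0S(Q).
\]
Let $J\to\infty$. On $\cP_N$ we have $nS(Q)\le2(1+r^2)\to2$. Under the posterior, $P(\{j\})=Y_j/\sum_iY_i$ with i.i.d.\ Gamma$(2,1)$ variables $Y_j$. So $nS(P)\to2\E Y_1^2/(\E Y_1)^2=3$ in probability. The limit inferior is thus at least $\gamma^{t_0}Hk_0$. Since $H\ge2$, we have $\gamma^{t_0}\ge1/8$ and $k_0\ge H^2/4$.
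\end{proof}

The factor $\log(4/\alpha)$ is also needed when $H$ is fixed. Take $\Xi=\{1,2\}$, posterior parameters $(1,n-1)$ and cost $\one_{\{\xi=1\}}$. Then $\PP_{\mu_N}(P(\{1\})>x)=(1-x)^{n-1}$. Hence $nv_N^*\to H\log(1/\alpha)$, while $n\hat V_N\le3H/2$.

We now show that no ambiguity set gives \eqref{eq:droc} the accuracy of Theorem~\ref{thm:main}, even with an additive correction. Let $h$ be Borel with $|h|\le1$, and put $\sigma^2=\Var_{\bar P}h$. Consider a system with four states. States $1$ and $2$ are absorbing, with costs $h(\xi)$ and $-h(\xi)$. States $3$ and $4$ lead to each other, with costs $\gamma h(\xi)$ and $-h(\xi)$.

\begin{proposition}\label{prop:stage}
In this system $v_N^*(3)=\hat V_N(3)=0$. Let $\cP$ be any nonempty set of distributions and let $c\ge0$. If $V^{\cP}+c$ is a credible bound at states $1$ and $2$, then
\[
V^{\cP}(3)+c\ge\frac{2\gamma}{1+\gamma}\Big(\frac{Hz_{1-\alpha}\sigma}{\sqrt n}-\varepsilon_N\Big).
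\]
\end{proposition}

\begin{proof}
From state $3$, the expected discounted costs cancel in pairs under every $Q$. This gives the first claim. Let $\rho=\sup_{Q\in\cP}Qh-\inf_{Q\in\cP}Qh$. Solving \eqref{eq:droc} gives
\[
V^{\cP}(1)+V^{\cP}(2)=H\rho,\qquad V^{\cP}(3)=\frac{\gamma}{1+\gamma}H\rho .
\]
At states $1$ and $2$ we have $\sigma^\pi_N=H\sigma$. Adding \eqref{eq:exp1} for these two states gives $H\rho+2c\ge2Hr\sigma-2\varepsilon_N$. Multiply by $\gamma/(1+\gamma)$ and use $2\gamma/(1+\gamma)\le1$.
\end{proof}

\begin{remark}\label{rem:box}
The box of \cite{MCXZ} loses more, already at state $1$. Let $J$ be even, let all posterior parameters be equal, and let $h=\pm1$ on the two halves of $\Xi$. The box has half-widths $z_{1-\alpha/(2J)}J^{-1}\sqrt{(J-1)/(n-J)}$. For large $n$,
\[
V^{\mathrm{box}}(1)=Hz_{1-\alpha/(2J)}\sqrt{\frac{J-1}{n-J}},\qquad\hat V_N(1)=\frac{Hz_{1-\alpha}}{\sqrt n}.
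\]
For fixed $\alpha$, the ratio is of order $\sqrt{J\log J}$.
\end{remark}

\section{A gradient algorithm for the credible bound}

Lemma~\ref{lem:ogd} gives a procedure that needs only a solver for ordinary SOC problems. Fix $s$, and set $K=\lceil n/(H^2L)\rceil$ and $u_1=0$. For $k=1,\dots,K$, do the following.
\begin{enumerate}
\item Solve the SOC problem with noise distribution $Q_k=(1+u_k)\bar P$. Obtain $V^*_{Q_k}$ and a stationary policy $\pi_k$ that is optimal from every state.
\item Along the trajectory from $s$, compute
\[
\chi_k(x)=\E^{\pi_k}_{Q_k}\sum_{t\ge1}\gamma^{t-1}\big[\cC(s_t,a_t,x)+\gamma V^*_{Q_k}(g(s_t,a_t,x))\big].
\]
\item Set $u_{k+1}=\operatorname{Proj}_{\cP_N}\big(u_k+2r\chi_k/(B(s)H^2\sqrt K)\big)$.
\end{enumerate}
Return the uniform mixture $\bar\pi$ of the $\pi_k$ and the number $\bar v=K^{-1}\sum_kV^*_{Q_k}(s)+\varepsilon_N(s)$.

\begin{proposition}\label{prop:alg}
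The number $\bar v$ is a credible bound for $\bar\pi$ at $s$, and $\bar v\le v_N^*(s)+2\varepsilon_N(s)$.
\end{proposition}

\begin{proof}
Formula \eqref{eq:grad} applies to $\pi_k$ and $Q_k$, with all $G_i=0$. Hence $\chi_k=B(s)DF^{\pi_k}(Q_k)$, and the procedure is that of Lemma~\ref{lem:ogd} with $\cK=\cP_N$ and $\rho=2r$. The two error terms there add up to at most $(2\sqrt2+8)\eta\le11\eta$. So \eqref{eq:exp2} gives the first claim. The second follows from $\bar v\le\hat V_N(s)+\varepsilon_N(s)$ and Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Concluding remarks}

Under a Dirichlet process posterior, the best credible bound on the cost of any policy equals $\sup_{Q\in\cP_N}V_Q^*(s)$ up to an explicit $O(1/N)$ term. A randomized stationary policy attains this bound to the same accuracy. The ambiguity set need not be a credible region, and its radius depends on neither the horizon nor any dimension.

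The constant $500$ is not optimized and is too large for small data sets. In practice one can report the posterior quantile of the cost of the returned policy, which is a credible bound and is never larger than ours. The guarantee is Bayesian, and we make no claim about frequentist coverage. Proposition~\ref{prop:alg} counts calls to an exact SOC solver and does not bound their cost. Finally, we have shown that the factors $H^3$ and $\log(4/\alpha)$ are each needed, but not that their product is.

\begin{thebibliography}{99}
\small
\bibitem{Alt} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{BMNTV} D.~Belomestny, P.~M\'enard, A.~Naumov, D.~Tiapkin and M.~Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.
\bibitem{BHKM} A.~Ben-Tal, E.~Hazan, T.~Koren and S.~Mannor. Oracle-based robust optimization via online learning. \emph{Oper. Res.}, 63:628--638, 2015.
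\bibitem{BGPJD} A.~Benyamine, J.~Grand-Cl\'ement, M.~Petrik, M.~I. Jordan and A.~Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. arXiv:2602.03381, 2026.
\bibitem{BM} D.~Blackwell and J.~B. MacQueen. Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.}, 1:353--355, 1973.
\bibitem{Dai} B.~Dai, O.~Nachum, Y.~Chow, L.~Li, C.~Szepesv\'ari and D.~Schuurmans. CoinDICE: Off-policy confidence interval estimation. \emph{NeurIPS}, 2020.
\bibitem{DM} E.~Delage and S.~Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. \emph{Oper. Res.}, 58:203--213, 2010.
\bibitem{DGN} J.~C. Duchi, P.~W. Glynn and H.~Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. \emph{Math. Oper. Res.}, 46:946--969, 2021.
\bibitem{FK} X.~Fang and Y.~Koike. From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307, 2022.
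\bibitem{Fer} T.~S. Ferguson. A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.}, 1:209--230, 1973.
\bibitem{GR} H.~L. Gan and N.~Ross. Stein's method for the Poisson--Dirichlet distribution and the Ewens sampling formula, with applications to Wright--Fisher models. arXiv:1910.04976, 2019.
\bibitem{Gupta} V.~Gupta. Near-optimal Bayesian ambiguity sets for distributionally robust optimization. \emph{Management Sci.}, 65:4242--4260, 2019.
\bibitem{HL} O.~Hern\'andez-Lerma and J.~B. Lasserre. \emph{Further Topics on Discrete-Time Markov Control Processes}. Springer, 1999.
\bibitem{LZ} H.~Lam and E.~Zhou. The empirical likelihood approach to quantifying uncertainty in sample average approximation. \emph{Oper. Res. Lett.}, 45:301--307, 2017.
\bibitem{LNP} M.~Ledoux, I.~Nourdin and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.}, 25:256--306, 2015.
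\bibitem{LCZP} E.~A. Lobo, C.~Cousins, Y.~Zick and M.~Petrik. Percentile criterion optimization in offline reinforcement learning. \emph{NeurIPS}, 2023. arXiv:2404.05055.
\bibitem{MCXZ} W.~Ma, Z.~Chen, H.~Xu and E.~Zhou. Adaptive distributionally robust optimal control with Bayesian ambiguity sets. arXiv:2604.06936, 2026.
\bibitem{PR} M.~Petrik and R.~H. Russel. Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs. \emph{NeurIPS}, 2019.
\bibitem{RV} K.~Ray and A.~van der Vaart. On the Bernstein--von Mises theorem for the Dirichlet process. arXiv:2008.01130, 2020.
\bibitem{Rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22:146--163, 2009.
\bibitem{Rosa} P.~Rosa. Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939, 2026.
\bibitem{SZLW} A.~Shapiro, E.~Zhou, Y.~Lin and Y.~Wang. Episodic Bayesian optimal control with unknown randomness distributions. \emph{Oper. Res.}, 2025.
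\bibitem{SWZ} M.~Song, Y.~Wang and E.~Zhou. Evolving robustness--exploration trade-off in online reinforcement learning via quantile Bayesian risk MDPs. arXiv:2605.24345, 2026.
\bibitem{WKR} W.~Wiesemann, D.~Kuhn and B.~Rustem. Robust Markov decision processes. \emph{Math. Oper. Res.}, 38:153--183, 2013.
\bibitem{WZZ} D.~Wu, H.~Zhu and E.~Zhou. A Bayesian risk approach to data-driven stochastic optimization: Formulations and asymptotics. \emph{SIAM J. Optim.}, 28:1588--1612, 2018.
\bibitem{Yang} I.~Yang. Wasserstein distributionally robust stochastic control: A data-driven approach. \emph{IEEE Trans. Automat. Control}, 66:3863--3870, 2021.
\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
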